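# UNIFORM ERROR OF THE REGENERATION ESTIMATOR AND LOCAL TIMES OF NONREVERSIBLE MARKOV CHAINS

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let π be the invariant measure, possibly infinite, of an irreducible recurrent Markov chain on a countable set. We study the error of the regeneration estimator of $\int f\,d\pi$ simultaneously over all $f$, without assuming reversibility. Suppose that the holding probabilities are bounded away from zero. We determine, up to constant factors, the expected largest relative error over the nonnegative integrands supported in a finite set, once the number of cycles exceeds the radius of that set in the commute metric. We also give a necessary and sufficient condition for uniform consistency on compact subsets of $L^1(\pi)$. Both results follow from a Gaussian lower bound for the largest local time that holds for every recurrent continuous-time chain. The same bound shows that the local times of a recurrent Borel right process, on a totally bounded countable set of regular points, are uniformly continuous if and only if the associated Gaussian process is. This extends the Marcus–Rosen criterion to recurrent processes without symmetry.

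*Keywords:* Markov chain; Monte Carlo; improper target; regenerative sequence; local time; majorizing measure

2020 Mathematics Subject Classification: Primary 65C05, 60J55; Secondary 60G15, 60J10

## 1. Introduction

Let $S$ be a countable set and π a measure on $S$, possibly infinite. We wish to estimate $\lambda(f)\equiv\sum_x f(x)\pi(x)$ for $f\in L^1(\pi)$. Suppose that we can run an irreducible recurrent Markov chain $\{X_n\}_{n\ge0}$ with transition matrix $P$ and invariant measure π. Fix a state $o$, normalize π so that $\pi(o)=1$, and take $X_0=o$. Let $0=T_0<T_1<\cdots$ be the times of the visits to $o$. They cut the path into independent and identically distributed (i.i.d.) cycles. Put $V_n(x)=\#\{j<n:X_j=x\}$ and $N_n=V_{n+1}(o)$. The *regeneration estimators* after $n$ steps and after $k$ cycles are

$$\hat\lambda_n(f)\equiv\frac1{N_n}\sum_{j=0}^nf(X_j),\qquad \tilde\lambda_k(f)\equiv\frac1k\sum_{j=0}^{T_k-1}f(X_j).$$

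They are strongly consistent whether or not π is finite [2]. Athreya and Roy [3] obtained a confidence interval for one fixed integral, assuming second moments for the cycle sums and a regularly varying tail for $T_1$.

One run is often used for many integrals, and the integrands may be chosen after the run has been seen. The relevant error is then

$$\mathcal E_k(B)\equiv\sup\{|\tilde\lambda_k(f)-\lambda(f)|:\lambda(|f|)\le1,\ f=0\text{ off }B\}=\max_{x\in B}\Big|\frac{V_{T_k}(x)}{k\pi(x)}-1\Big|,\tag{1}$$

where $B$ is a finite set. This is also the largest relative error over all nonnegative integrands supported in $B$. We ask how large it is, and for which samplers the estimator is reliable uniformly over the whole space. By (1), these are questions about extreme local times. Control of the largest local time also underlies the uniform central limit theorem for scalar diffusions in [18].

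For reversible chains, the Ray–Knight theorem of [8] expresses the local times through the Gaussian free field. Ding, Lee and Peres [6] used it to determine the order of the cover and blanket times of every finite reversible chain. It has also been applied to the most visited sites of planar walks [1], [12]. For symmetric Markov processes, Marcus and Rosen [14] used a related isomorphism to prove that the local times are continuous if and only if an associated Gaussian process is.

These isomorphisms need symmetry, whereas the regeneration estimator does not, and many useful samplers are not reversible. Upper bounds by chaining remain available without symmetry (see [4], [7] and [13]). The difficulty lies in the lower bounds. Barlow [4] settled the continuity question for Lévy processes. For Borel right processes, Eisenbaum and Kaspi [7] showed that continuity of the Gaussian process defined below is sufficient, and recorded that the problem of finding a necessary and sufficient condition was open. Marcus and Rosen [15] obtained lower bounds at a single scale for the related permanental processes. As far as we know, no matching lower bound for general chains has been published.

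**Definition 1.** Let $\{Y_u\}_{u\ge0}$ be an irreducible recurrent continuous-time chain on $S$ with invariant measure π. Let $\sigma_x$ be the hitting time of $x$, and put

$$L^x_u=\frac1{\pi(x)}\int_0^u\mathbf 1_{\{Y_v=x\}}\,dv,\qquad \tau_x(s)=\inf\{u:L^x_u\ge s\},$$

$$\kappa(x,y)=\mathbb E_xL^x_{\sigma_y},\qquad G(x,y)=\mathbb E_xL^y_{\sigma_o}.$$

We call κ the *commute metric*, and write $d=\sqrt\kappa$. Let $\{\psi_x\}$ be the centered Gaussian process with covariance $G(x,y)+G(y,x)$. For a finite set $B\ni o$, put

$$r(B)=\max_{x\in B}\kappa(o,x),\qquad m(B)=\mathbb E\max_{x\in B}|\psi_x|.$$

For the chain $\{X_n\}$, these objects are those of the process $Y$ obtained by giving every step an independent standard exponential duration.

The process ψ exists because its covariance is that of $\{L^x_{\tau_o(1)}\}$ under $\mathbb P_o$. It satisfies $\mathbb E(\psi_x-\psi_y)^2=2\kappa(x,y)$; see (6) below. In particular, $m(B)\ge\sqrt{r(B)}$. If π is finite, $\pi(S)\kappa$ is the mean commute time. If the chain is reversible, κ is the effective resistance and $\psi/\sqrt2$ is the free field.

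We show that $m(B)$ governs the largest local time of every recurrent continuous-time chain. The proof uses no isomorphism theorem. A nonreversible form of Foster's identity shows that, in any well-separated set of states, at least half carry long holding times. Given the order of the visits, these holding times are independent, as in the gamma representation of [15]. This gives a lower bound at one scale that fails with very small probability. Talagrand's growth condition [17] then adds up the scales.

## 2. Main results

Throughout, $c$ and $C$ denote positive absolute constants.

**Theorem 1.** *Let $Y$ be as in Definition 1, with any starting state. Let $B\ni o$ be a finite set with at least two points, and write $m=m(B)$ and $r=r(B)$. Let $p\ge1$.*

(i) *For every $t>0$,*

$$\mathbb P\Big(\max_{x\in B}\Big|\sqrt{L^x_{\tau_o(t)}}-\sqrt t\Big|>C(m+\sqrt{rp})\Big)\le e^{-p}.\tag{2}$$

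(ii) *For every $t\ge C^2rp$,*

$$\mathbb P\Big(\max_{x\in B}\sqrt{L^x_{\tau_o(t)}}-\sqrt t<cm-C\sqrt{rp}\Big)\le e^{-p}.\tag{3}$$

Part (i) is the familiar chaining bound, in a form suited to our purpose. Part (ii) is the new assertion. It is not restricted to the range $t\ge m^2$, in which a normal approximation could be expected. If $m^2$ is much larger than $r$, the largest local time is already of order $m^2$ when $t$ is a large multiple of $r$.

We now return to the regeneration estimator. Let $\delta\equiv\inf_xP(x,x)$. The chain is called *lazy* if $\delta>0$.

**Theorem 2.** *Let $\{X_n\}$ be irreducible and recurrent, and let $B$, $m$ and $r$ be as in Theorem 1. Then, for all integers $k\ge r$,*

$$c\,\delta\Big(\frac m{\sqrt k}+\frac{m^2}k\Big)\le\mathbb E\,\mathcal E_k(B)\le C\Big(\frac m{\sqrt k}+\frac{m^2}k\Big).\tag{4}$$

*The upper bound holds for all $k\ge1$.*

**Corollary 1.** *Let $0<\varepsilon\le1$. The least integer $k\ge r$ with $\mathbb E\,\mathcal E_k(B)\le\varepsilon$ lies between $c\delta^2m^2/\varepsilon^2$ and $Cm^2/\varepsilon^2$.*

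Thus, for lazy chains, the Gaussian formula of [6] for the blanket time still gives the necessary run length when reversibility is dropped. The corresponding formula for the cover time does not survive; see Section 3.

Next we consider the whole measure, at deterministic times. Let $B_R=\{x:\kappa(o,x)\le R\}$. These sets are finite, as shown in Section 4.

**Theorem 3.** *Let $\{X_n\}$ be irreducible and recurrent. Consider the following statements.*

(a) *For every compact set $\mathcal K\subset L^1(\pi)$, $\sup_{f\in\mathcal K}|\hat\lambda_n(f)-\lambda(f)|\to0$ in probability.*

(b) *The norms of the functionals $\hat\lambda_n$ on $L^1(\pi)$, namely $\sup_xV_{n+1}(x)/(N_n\pi(x))$, are bounded in probability.*

(c) *$m(B_R)=O(\sqrt R)$ as $R\to\infty$.*

*Then (c) implies (b), and (b) implies (a). If the chain is lazy, all three are equivalent.*

No condition on the tail of $T_1$ is imposed.

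Lastly, since the constants in Theorem 1 are absolute, it applies to processes on continuous spaces. Let $Y$ be a Borel right process started at $o$. Let $D\ni o$ be a countable set of at least two states, each regular for itself, such that $\mathbb P_x(\sigma_y<\infty)=1$ for all $x,y\in D$. Each $x\in D$ has a continuous local time $L^x$, which we normalize by $\mathbb E_oL^x_{\tau_o(t)}=t$. Define κ, $d$ and ψ on $D$ as before.

**Theorem 4.** *In this setting, assume that $(D,d)$ is totally bounded, and fix $t>0$.*

(i) *The function $x\mapsto L^x_{\tau_o(t)}$ is almost surely (a.s.) bounded on $D$ if and only if ψ is.*

(ii) *The following are equivalent.*

- (a) *The process ψ is a.s. uniformly continuous on $(D,d)$.*
- (b) *The function $x\mapsto L^x_{\tau_o(t)}$ is a.s. uniformly continuous on $(D,d)$.*
- (c) *The function $(u,x)\mapsto L^x_u$ is a.s. uniformly continuous on $[0,T]\times D$ for every $T<\infty$.*

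**Remark 1.** Sufficiency of the Gaussian condition is due to [7]. Its necessity answers the question left open there, in the recurrent case. If $D$ is dense in a compact set on which κ is defined and continuous, uniform continuity for $d$ is the same as uniform continuity for the original metric.

**Remark 2.** The constants in (2)–(4) are not sharp. Laziness cannot simply be dropped from the discrete-time lower bounds, as the last two examples below show.

Section 3 contains examples, and Section 4 the proofs. Corollary 1 is immediate from (4) and $m^2\ge r$.

## 3. Examples

We first consider the simple symmetric random walk on $\mathbb Z$ used in [3]. Here $\kappa(x,y)=2|x-y|$, and $\psi/2$ is a two-sided Brownian motion sampled at the integers. Hence $m(B_R)\le C\sqrt R$, and the estimator is uniformly consistent on compact subsets of $\ell^1(\mathbb Z)$.

The same holds for every irreducible walk on $\mathbb Z$ with mean zero and finite variance, symmetric or not. Indeed, $\kappa(x,y)$ is then comparable to $|x-y|$ [16], and the Sudakov–Fernique inequality applies. For lazy walks of this kind, the expected largest relative error on $[-h,h]$ is of exact order $\sqrt{h/k}$ once $k$ exceeds a fixed multiple of $h$.

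For an irreducible walk on $\mathbb Z^2$ with mean zero and bounded steps, $\kappa(x,y)$ is comparable to $\log(1+|x-y|)$ [16]. So $B_R$ contains exponentially many points whose mutual κ-distances are of order $R$. By Sudakov's inequality, $m(B_R)$ is at least of order $R$. If the walk is lazy, there is therefore a compact subset of $\ell^1(\mathbb Z^2)$ on which the estimator is not uniformly consistent.

Next, let π be the counting measure on $M\ge3$ points arranged in a circle. For the symmetric walk with holding probability $\frac12$, $m^2$ is of order $M$. For the directed walk $P(x,x)=P(x,x+1)=\frac12$, we have $\kappa(x,y)=2$ for all $x\ne y$, so $m^2$ is of order $\log M$. Relative accuracy ε thus takes on the order of $M/\varepsilon^2$ cycles in the first case and $(\log M)/\varepsilon^2$ in the second. The directed walk needs these cycles although it visits every state in a single round. If its holding is removed, $m^2$ is still of order $\log M$, but the error is zero.

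Finally, let $\pi(x)=(1+x)^{-1/2}$ on $\{0,1,\dots\}$, and let $P(x,x+1)=\pi(x+1)/\pi(x)=1-P(x,0)$. Then $V_{T_k}(x)/k$ is the empirical tail of the cycle lengths. Daniels' inequality [5] gives

$$\mathbb P\Big(\sup_x\frac{V_{T_k}(x)}{k\pi(x)}\ge u\Big)\le\frac1u,$$

so Theorem 3(b) holds, by the argument following (14) below. On the other hand, $\kappa(0,x)=1/\pi(x)$ for $x\ne0$ and $\kappa(x,y)\ge1/\pi(x)$ for $y\ne x$. Hence $m(B_R)\ge c\sqrt{R\log R}$ for large $R$, and (c) fails. Replacing $P$ by $(I+P)/2$ only doubles κ. By Theorem 3, this replacement destroys uniform consistency.

## 4. Proofs of results

We begin with some standard facts. For a finite set $Z$, the *trace* of $Y$ on $Z$ is its time change by the inverse of $\sum_{z\in Z}L^z$. It is an irreducible chain on $Z$ for which the counting measure is invariant. It has the same local times and the same κ as $Y$. This is also true in the setting of Theorem 4. In Theorem 1 we may therefore assume that $S=B$.

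On a finite state space, $G(Y_u,x)+L^x_u-L^o_u$ is a martingale. Start at $x$ and stop at $\sigma_y$, do the same with $G(\cdot,y)$, and subtract. Together with the strong Markov property, this gives

$$G(x,y)=\mathbb P_x(\sigma_y<\sigma_o)\,\kappa(o,y)\quad(y\ne o),\tag{5}$$

$$\kappa(x,y)=[G(x,x)-G(y,x)]+[G(y,y)-G(x,y)].\tag{6}$$

By taking traces, these hold in general. They also hold with any state in place of $o$. So κ is symmetric, and the Gaussian process rooted at $z$ has the law of $\psi-\psi_z$.

We use two results on Gaussian processes from [17, Sections 2.7–2.10]. Write $B(z,\rho)$ for the closed $d$-ball in $B$.

**(G1)** (The majorizing measure theorem.) There are sets $E_n\subset B$ with $|E_n|\le2^{2^n}$, equal to $B$ for large $n$, such that $\sum_{n\ge0}2^{n/2}d(x,E_n)\le Cm$ for every $x\in B$.

**(G2)** (Theorem 2.9.1 of [17], combined with the generic chaining bound.) Let $F$ be a nonnegative increasing function of the nonempty subsets of $B$. Let $q\ge8$ be an integer and $c_*>0$. Suppose that

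$$F\Big(\bigcup_{l\le M}H_l\Big)\ge c_*a\,2^{n/2}+\min_{l\le M}F(H_l)$$

whenever $n\ge1$, $M=2^{2^n}$, $a>0$, and $\emptyset\ne H_l\subset B(z_l,2a/q)$ for points $z_1,\dots,z_M\in B$ at mutual distance at least $a$. Then $m\le Cq\,(F(B)/c_*+\sqrt r)$.

We also use Sudakov's inequality, Gaussian concentration, and the fact that a Poisson variable with integer mean $n$ is at least $n$ with probability at least $\frac12$.

**Lemma 1.** *For $y\ne z$, $s>0$, $v\ge0$ and any starting state,*

$$\mathbb P\Big(\sqrt{L^y_{\tau_z(s)}}\ge\sqrt s+v\,d(y,z)\Big)\le2e^{-v^2/2},\qquad \mathbb P\Big(\sqrt{L^y_{\tau_z(s)}}\le\sqrt s-v\,d(y,z)\Big)\le e^{-v^2}.$$

*Proof.* By scaling, assume that $\kappa(y,z)=1$. The trace on $\{y,z\}$ then jumps at rate 1 in both directions. So $L\equiv L^y_{\tau_z(s)}$ is a sum of Poisson$(s)$ many standard exponentials, with one more if $y$ is hit before $z$. Hence,

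$$\mathbb Ee^{\theta L}\le\frac{e^{s\theta/(1-\theta)}}{1-\theta}\quad(0\le\theta<1),\qquad \mathbb Ee^{-\theta L}\le e^{-s\theta/(1+\theta)}\quad(\theta\ge0).$$

Apply Markov's inequality with $\theta=v/(2(\sqrt s+v))$ in the first case, and with $1+\theta=\sqrt s/(\sqrt s-v)$ in the second when $v<\sqrt s$. The case $v=\sqrt s$ follows by a limit, and for $v>\sqrt s$ the second event is empty. ∎

For reversible chains the next lemma holds with equality, and is Foster's identity [9]. It can also be deduced from that identity and the comparison of a chain with its symmetrization [10]. We give a direct proof.

**Lemma 2.** *Let $w(x,y)$, $x\ne y$, be the jump rates of the trace on a finite set $Z$. Then*

$$\sum_{x\ne y}w(x,y)\kappa(x,y)\le2(|Z|-1).$$

*Proof.* Put $w(x)=\sum_yw(x,y)$. Since the counting measure is invariant, also $w(x)=\sum_yw(y,x)$. Fix $z\in Z$. Let $A$ be the matrix on $Z\setminus\{z\}$ with $A(x,x)=w(x)$ and $A(x,y)=-w(x,y)$ for $x\ne y$. Its inverse is the function $G$ rooted at $z$. By (6),

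$$\sum_{x\ne y}w(x,y)\kappa(x,y)=\operatorname{tr}(AA^{-1})+\operatorname{tr}(A^{-1}A^{\top}).$$

For a complex vector $v\neq0$, extended by $v(z)=0$, irreducibility gives

$$\operatorname{Re}(v^*Av)=\tfrac12\sum_{x\ne y}w(x,y)|v(x)-v(y)|^2>0.$$

If $A^\top v=\mu Av$, then $\overline{v^*Av}=\mu\,v^*Av$, so $|\mu|=1$. Thus every eigenvalue of $A^{-1}A^\top$ has modulus 1, and both traces are at most $|Z|-1$. ∎

**Lemma 3.** *There is an absolute constant $C_0\ge3$ with the following property. Let $U\subset B(z,\rho)$, $\rho>0$, consist of $M\ge1$ points at mutual distance at least $a$. Let $p\ge1$ and $\sqrt s\ge C_0\rho\sqrt p$. Then, for any starting state, with probability at least $1-e^{-p}$,*

$$\max_{y\in U}\sqrt{L^y_{\tau_z(s)}}\ge\sqrt s+\frac a{10}\sqrt{\log M}-C_0\rho\sqrt p.$$

*Proof.* Let $\Gamma_n$ be a sum of $n\ge1$ standard exponentials. We first show that, for an absolute $c_1>0$,

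$$\mathbb P\big(\sqrt{\Gamma_n}\ge\sqrt n+b\big)\ge c_1e^{-3b^2}\qquad(b\ge0).\tag{7}$$

The density $g$ of $\sqrt{\Gamma_n}$ is proportional to $x^{2n-1}e^{-x^2}$. For $x\in[\sqrt n,\sqrt n+1]$, the inequality $\log(1+u)\ge u-u^2/2$ gives

$$\log\frac{g(x+b)}{g(x)}\ge-5b-2b^2\ge-7-3b^2.$$

The integral of $g$ over this interval is positive for each $n$, and has a positive limit by the central limit theorem. This proves (7).

Let $K$ be a large absolute constant. Suppose first that $\log M\le K^2p$. Since $a\le2\rho$ when $M\ge2$, the assertion follows from Lemma 1 for any one point of $U$, provided that $C_0\ge1+K/5$.

Now let $\log M>K^2p$. At most one point of $U$ is at distance less than $a/2$ from $z$. Delete it, add $z$, and call the resulting set $Z$. Then $|Z|\ge M$, and distinct points of $Z$ satisfy $\kappa\ge a^2/4$. By Lemma 2, the trace on $Z$ satisfies $\sum_xw(x)\le8|Z|/a^2$. Hence the set

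$$U_0=\{y\in Z\setminus\{z\}:w(y)\le16/a^2\}$$

has at least $M/2-1\ge M/4$ points.

Let $\mathcal G$ be generated by the jump chain of this trace and its holding times at $z$. The number $n_y$ of sojourns at $y$ before $\tau_z(s)$ is $\mathcal G$-measurable. Given $\mathcal G$, the variables $L^y\equiv L^y_{\tau_z(s)}$, $y\in U_0$, are independent with the laws of $\Gamma_{n_y}/w(y)$, where $\Gamma_0=0$.

Define $u$ by $\sqrt u=\sqrt s-\rho\sqrt{p+3}>0$. Since $\mathbb P(\Gamma_n\le n)\ge\frac12$, Lemma 1 gives

$$\mathbb P\big(n_y/w(y)\le u\big)\le2\,\mathbb P(L^y\le u)\le2e^{-p-3}.$$

By Markov's inequality, outside an event in $\mathcal G$ of probability at most $4e^{-p-3}\le e^{-p}/2$, at least $M/8$ points of $U_0$ satisfy $n_y/w(y)>u$.

For each such point, apply (7) with $b^2=(\log M)/6$. With conditional probability at least $c_1M^{-1/2}$,

$$\sqrt{L^y}\ge\sqrt u+\frac b{\sqrt{w(y)}}\ge\sqrt s-2\rho\sqrt p+\frac a{10}\sqrt{\log M}.$$

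The conditional probability that this fails at all these points is at most $\exp(-c_1\sqrt M/8)$. For $K$ large, this is at most $e^{-p}/2$. ∎

*Proof of Theorem 1.* We use repeatedly that $L^y_{\tau_z(s)}\ge s'$ if and only if $\tau_y(s')\le\tau_z(s)$.

We first prove (ii). Put $C_1=6C_0$ and $q=\lceil40C_1\rceil$. For nonempty $H\subset B$, let $F(H)$ be the largest $v$ for which

$$\mathbb P\Big(\max_{y\in H}\sqrt{L^y_{\tau_z(s)}}\ge\sqrt s+v-C_1\rho\sqrt p\Big)\ge1-e^{-p}\tag{8}$$

holds for all starting states and all $z\in B$, $\rho>0$, $p\ge1$ and $s$ satisfying

$$H\subset B(z,\rho),\qquad \sqrt s\ge C_1\rho\sqrt p.\tag{9}$$

Lemma 3 with $M=1$ shows that $v=0$ is admissible. The admissible values form a closed set, which is bounded above because the local times are finite. So $F$ is well defined and nonnegative. It is clearly increasing.

We verify the hypothesis of (G2). Let $M$, $a$, $z_l$ and $H_l$ be as there, and put $H=\bigcup_lH_l$ and $v=\min_lF(H_l)$. Fix $z,\rho,p,s$ satisfying (9). Comparing points of $H_1$ and $H_2$ gives $a-4a/q\le2\rho$. Hence $a\le4\rho$, and $d(z,z_l)\le2\rho$ for every $l$. Define

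$$\sqrt{s'}=\sqrt s+\frac a{10}\sqrt{\log M}-3C_0\rho\sqrt p.$$

Apply Lemma 3 to the points $z_l$, with $2\rho$ and $2p$ in place of ρ and $p$. With probability at least $1-e^{-2p}$,

$$\tau_{z_l}(s')\le\tau_z(s)\quad\text{for some }l.\tag{10}$$

Put $\rho'=2a/q$ and $p'=2p+\log M$. By the choice of $q$,

$$C_1\rho'\sqrt{p'}\le\frac a{20}\big(\sqrt{2p}+\sqrt{\log M}\big)\le\rho\sqrt p+\frac a{20}\sqrt{\log M}.$$

Therefore,

$$\sqrt{s'}-C_1\rho'\sqrt{p'}\ge\sqrt s+\frac a{20}\sqrt{\log M}-C_1\rho\sqrt p\ge0.\tag{11}$$

So $(H_l,z_l,\rho',p',s')$ satisfies (9) for each $l$. The level $s'$ is not random, and we may take a union bound in (8). With probability at least $1-Me^{-p'}=1-e^{-2p}$,

$$\max_{y\in H_l}\sqrt{L^y_{\tau_{z_l}(s')}}\ge\sqrt{s'}+v-C_1\rho'\sqrt{p'}\quad\text{for every }l.\tag{12}$$

Local times increase with time, and $2e^{-2p}\le e^{-p}$. Combining (10)–(12), we obtain

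$$F(H)\ge v+\frac a{20}\sqrt{\log M}\ge v+\frac a{25}2^{n/2}.$$

Now (G2) yields $F(B)\ge cm-C\sqrt r$. Taking $H=B$, $z=o$, $\rho=\sqrt r$ and $s=t$ in (8) proves (3).

To prove (i), let $n_0$ be the least integer with $2^{n_0}\ge p$. For $x\in B$ and $n\ge n_0$, let $x_n$ be a point of $E_n$ nearest to $x$, and put $x_{n_0-1}=o$. Define

$$b_n=4\sum_{j=n_0}^n2^{j/2}d(x_j,x_{j-1}),\qquad s_n^\pm=\big(\max\{\sqrt t\pm b_n,0\}\big)^2,$$

with $b_{n_0-1}=0$. By (G1), $b_n\le C(m+\sqrt{rp})$.

The levels $s_n^\pm$ depend only on $(x_{n_0},\dots,x_n)$, and there are at most $2^{2^{n+1}}$ such sequences. For each of them, Lemma 1 shows that

$$\tau_{x_n}(s_n^+)\ge\tau_{x_{n-1}}(s_{n-1}^+)\quad\text{and}\quad\tau_{x_n}(s_n^-)\le\tau_{x_{n-1}}(s_{n-1}^-)$$

outside an event of probability at most $3e^{-8\cdot2^n}$. The total failure probability is at most

$$\sum_{n\ge n_0}3\cdot4^{2^n}e^{-8\cdot2^n}\le e^{-p}.$$

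Otherwise, for every $x$ and all large $n$, we have $x_n=x$ and $\tau_x(s_n^-)\le\tau_o(t)\le\tau_x(s_n^+)$. This gives (2). ∎

*Proof of Theorem 2.* Let $\|\cdot\|$ be the maximum norm on $B\setminus\{o\}$, and put $\Delta_k=k\,\mathbb E\,\mathcal E_k(B)=\mathbb E\|V_{T_k}/\pi-k\|$. This is the expected norm of a sum of $k$ centered i.i.d. vectors. So $\Delta_k$ is nondecreasing and subadditive. Also $r\ge1$, because $\kappa(x,y)\ge1/\pi(x)$ for $x\ne y$.

Let ν be the number of cycles completed by time $\tau_o(t)$. It has the Poisson$(t)$ law, and is independent of $\{X_n\}$ and of the durations of the steps away from $o$. For $x\ne o$, put

$$\ell(x)=L^x_{\tau_o(t)},\qquad \xi(x)=V_{T_\nu}(x)/\pi(x).$$

In this proof we take $t=k$.

Since $\xi=\mathbb E(\ell\mid X,\nu)$, Jensen's inequality gives

$$\tfrac12\Delta_k\le\mathbb E\Delta_\nu=\mathbb E\|\xi-\nu\|\le\mathbb E\|\ell-k\|+\sqrt k.$$

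By (2) and $1\le r\le m^2$, the right-hand side is at most $C(m\sqrt k+m^2)$. This is the upper bound.

For the lower bound, assume that $\delta>0$. Let $n_x$ be the number of sojourns of $Y$ at $x$ before $\tau_o(t)$. Given $Y$ and ν, the steps from $x$ to itself occur at rate $P(x,x)$. Thus, conditionally,

$$V_{T_\nu}(x)-n_x\ \text{ is Poisson with mean }P(x,x)\pi(x)\ell(x).\tag{13}$$

Let $\mathcal J$ be generated by ν and the sequence of states visited by $Y$ before $\tau_o(t)$. Put

$$\bar\ell(x)=\mathbb E(\ell(x)\mid\mathcal J)=\frac{n_x}{\pi(x)(1-P(x,x))}.$$

By (13),

$$\mathbb E(\xi(x)\mid Y,\nu)=\bar\ell(x)+P(x,x)\big(\ell(x)-\bar\ell(x)\big),\qquad \mathbb E(\xi(x)\mid\mathcal J)=\bar\ell(x).$$

Solve for $\ell-\nu$ and use Jensen's inequality to obtain

$$\mathbb E\|\ell-\nu\|\le\Big(1+\frac2\delta\Big)\mathbb E\Delta_\nu\le\frac3\delta\,\mathbb E\lceil\nu/k\rceil\,\Delta_k\le\frac6\delta\Delta_k.$$

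It now suffices to show that $\mathbb E\|\ell-\nu\|\ge c(m\sqrt k+m^2)$ for $k\ge C^2r$. The range $r\le k<C^2r$ then follows by subadditivity. Let $K$ be a large absolute constant.

If $m\ge K\sqrt r$, then (3) with $p=1$ shows that $\max_x\sqrt{\ell(x)}\ge\sqrt k+cm/2$ with probability at least $\frac12$. Since $\mathbb E|\nu-k|\le\sqrt k\le m\sqrt k/K$, the claim follows.

If $m<K\sqrt r$, choose $x$ with $\kappa(o,x)=r$. The local time ζ at $x$ during one cycle is exponential with mean $r$ with probability $1/r$, and is zero otherwise. Hence,

$$r\le\mathbb E(\zeta-1)^2\le2r,\qquad \mathbb E(\zeta-1)^4\le25r^3.$$

The variable $\ell(x)-\nu$ is a Poisson sum of copies of $\zeta-1$. Its second moment is at least $kr$, and its fourth moment is at most $37k^2r^2$. By Hölder's inequality, $\mathbb E|\ell(x)-\nu|\ge\sqrt{kr/37}$. This is at least $c(m\sqrt k+m^2)$, which completes the proof. ∎

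*Proof of Theorem 3.* A cycle visits $x\ne o$ with probability $1/\kappa(o,x)$. Cycles are a.s. finite, so this probability tends to zero as $x$ leaves every finite set. Hence each $B_R$ is finite.

Assume (c), and let $R\ge1$. Let $U$ be a maximal subset of $B_{2R}\setminus B_R$ whose points are at mutual κ-distance greater than $R/2$. By Sudakov's inequality, $|U|\le J$, with $J$ independent of $R$. For each $x\in B_{2R}\setminus B_R$ there is $z\in U$ with $\kappa(x,z)\le R/2$. By (5), both brackets in (6) are nonnegative, and so

$$\mathbb P_x(\sigma_o<\sigma_z)=\frac{G(z,z)-G(x,z)}{\kappa(o,z)}\le\frac{\kappa(x,z)}{\kappa(o,z)}\le\frac12.$$

By the strong Markov property, a cycle meets $B_{2R}\setminus B_R$ with probability at most $2J/R$. Summing over dyadic values of $R$, we see that a cycle leaves $B_R$ with probability at most $4J/R$.

Thus, for $A\ge1$, the first $k$ cycles stay in $B_{Ak}$ with probability at least $1-4J/A$. By (c) and the upper bound in (4), $\mathbb E\,\mathcal E_k(B_{Ak})$ is bounded in $k$. It follows that

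$$\sup_x\frac{V_{T_k}(x)}{k\pi(x)},\quad k\ge1,\quad\text{is bounded in probability.}\tag{14}$$

To pass to deterministic times, note that $N_n=\min\{k:T_k>n\}$. Put $a_n=\min\{k:\mathbb P(T_k>n)\ge\frac12\}$, and let $j\ge1$ be an integer. Splitting the cycles into independent blocks gives $\mathbb P(N_n>ja_n)\le2^{-j}$. For $l<a_n/j$, it also gives

$$\tfrac12<\mathbb P(T_{jl}\le n)\le\big(1-\mathbb P(N_n\le l)\big)^j.$$

Hence $\mathbb P(N_n<a_n/j)\le1/j$. When $a_n/j\le N_n\le ja_n$, the supremum in (b) is at most $j^2$ times that in (14) for $k=ja_n$. This proves (b).

If (b) holds, then (a) follows by covering $\mathcal K$ with finitely many small balls and using consistency at their centers.

Finally, suppose that $\delta>0$ and that (c) fails. Choose $R_i\to\infty$ such that $m_i\equiv m(B_{R_i})$ satisfies $m_i^2/R_i\to\infty$. Put $t_i=2C^2R_i$ and $k_i=\lceil2t_i\rceil$, and use the notation of the preceding proof with $t=t_i$.

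By (3) with $p=2$, for large $i$ and with probability at least $1-e^{-2}$, some $x\in B_{R_i}\setminus\{o\}$ has $\ell(x)\ge c^2m_i^2$. Choose such an $x$ as a function of $Y$. Since $\pi(x)\ge1/R_i$, the Poisson mean in (13) is at least $\delta c^2m_i^2/R_i\to\infty$. Also $\mathbb P(\nu\le k_i)\to1$. So, for large $i$ and with probability at least $\frac34$,

$$\max_{x\in B_{R_i}}\frac{V_{T_{k_i}}(x)}{3k_i\pi(x)}\ge W_i\equiv\frac{\delta c^2m_i^2}{6k_i},\tag{15}$$

where $W_i\to\infty$.

Let $n_i$ be an integer median of $T_{k_i}$, so that $n_i\to\infty$. If $T_{3k_i}\le n_i$, three independent blocks of $k_i$ cycles are each shorter than $n_i$. This has probability at most $\frac18$. Hence $T_{k_i}\le n_i<T_{3k_i}$ and (15) hold together with probability at least $\frac18$. The set

$$\mathcal K=\{0\}\cup\big\{W_i^{-1/2}\mathbf 1_{\{x\}}/\pi(x):x\in B_{R_i},\ i\ge1\big\}$$

is compact in $L^1(\pi)$. On the event just described,

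$$\sup_{f\in\mathcal K}|\hat\lambda_{n_i}(f)-\lambda(f)|\ge W_i^{-1/2}(W_i-1)\to\infty.$$

Thus (a) fails. ∎

*Proof of Theorem 4.* Theorem 1 applies to the trace on every finite subset of $D$, with any of its points as root. The κ-radius $r$ of $D$ is finite.

The process ψ is a.s. bounded if and only if $m(B)$ is bounded over the finite sets $B$ with $o\in B\subset D$. If it is, (2) shows that the local times are a.s. bounded. If it is not, (3) shows that $\sup_xL^x_{\tau_o(jt)}=\infty$ with positive probability for a large integer $j$. This field is a sum of $j$ independent copies of the field at $\tau_o(t)$. So the latter is also unbounded with positive probability. This proves (i).

For (ii), let $\mathcal N(\varepsilon)$ be the covering number of $(D,d)$, and put

$$\varphi(\varepsilon)=\sup_{z\in D}\ \mathbb E\sup_{y:\,d(y,z)\le\varepsilon}|\psi_y-\psi_z|.$$

Condition (a) implies that $\varphi(\varepsilon)\to0$ as $\varepsilon\to0$. Conversely, suppose that $\varphi(\varepsilon)\to0$. Sudakov's inequality, applied within balls of a fixed small radius, gives $\varepsilon^2\log\mathcal N(\varepsilon)\to0$. Gaussian concentration then gives

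$$\mathbb E\sup_{d(x,y)\le\varepsilon}|\psi_x-\psi_y|\le2\varphi(2\varepsilon)+C\varepsilon\sqrt{\log\mathcal N(\varepsilon)}\to0.$$

So (a) is equivalent to $\varphi(\varepsilon)\to0$.

We show that (b) implies (a). Suppose that $\varphi(\varepsilon)>\varphi_0>0$ for all $\varepsilon>0$. There are points $z_n$ and finite sets $H_n\ni z_n$ within distance $1/n$ of $z_n$ such that

$$\mathbb E\max_{y\in H_n}|\psi_y-\psi_{z_n}|>\varphi_0.$$

Put $\eta=c\varphi_0/3$, with $c$ as in (3). Each $L^z_{\tau_o(t)}$ has mean $t$ and variance at most $2tr$. By the Paley–Zygmund and Markov inequalities, there are $0<b<A$ and $\beta>0$ such that

$$\mathbb P\Big(b\le\sqrt{L^z_{\tau_o(t)}}\le A\Big)\ge\beta\qquad\text{for all }z\in D.$$

Apply (3) to $H_n$, with root $z_n$ and $p=n$, at the finitely many levels $\sqrt s=b+j\eta\le A$, $j\ge0$. With probability tending to one,

$$\max_{y\in H_n}\sqrt{L^y_{\tau_{z_n}(s)}}\ge\sqrt s+2\eta$$

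at all these levels. Take the largest level with $s\le L^{z_n}_{\tau_o(t)}$, so that $\tau_{z_n}(s)\le\tau_o(t)$. For all large $n$, with probability at least $\beta/2$,

$$\max_{y\in H_n}\sqrt{L^y_{\tau_o(t)}}\ge\sqrt{L^{z_n}_{\tau_o(t)}}+\eta.$$

The diameter of $H_n$ tends to zero, so this contradicts (b).

Next assume (a), and fix $\eta,A>0$. For each $z$ in a minimal ε-net, apply (2) to the finite subsets of the ball of radius $2\varepsilon$ about $z$. Use $p=\log\mathcal N(\varepsilon)+1/\varepsilon$ and the levels $\sqrt s=\eta,2\eta,\dots$ up to $A+\eta$. With probability tending to one as $\varepsilon\to0$, we have $|(L^y_{\tau_z(s)})^{1/2}-\sqrt s|\le\eta$ for all these $z$ and $s$ and all $y$ in the ball. By monotonicity in time,

$$\Big|\sqrt{L^y_u}-\sqrt{L^z_u}\Big|\le2\eta\qquad\text{whenever }L^z_u\le A^2.$$

By (i), the local times are a.s. bounded on $[0,T]\times D$. Hence,

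$$\sup_{u\le T}\ \sup_{d(x,y)\le\varepsilon}|L^x_u-L^y_u|\to0$$

in probability, and therefore a.s. by monotonicity in ε. Since each $L^x$ is continuous and $D$ is totally bounded, (c) follows. Clearly, (c) implies (b). ∎
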